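\documentclass{article}

\usepackage{natbib}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{times, booktabs}
\usepackage[margin=3.5cm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\renewcommand{\b}{\mathbf{b}}
\renewcommand{\r}{\mathbf{r}}
\renewcommand{\t}{\mathbf{t}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\RR}{\boldsymbol{\mathcal{R}}}
\newcommand{\FDP}{\mathrm{FDP}}

\title{The Price of Simultaneous False Discovery Rate Control under Positive Dependence}
\author{Claude}
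\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The set rejected by the method of Benjamini and Hochberg (BH) cannot be shortened post hoc without losing control of the False Discovery Rate. This paper determines what the freedom to shorten it costs under Positive Regression Dependency on a Subset (PRDS). It introduces \emph{harmonic BH}, which rejects the $k$th smallest of $m$ p-values if $m\sum_{j\leq k}(p_{(j)}-p_{(j-1)})/j\leq\alpha$. Without any correction factor, this method bounds the expected maximum of the false discovery proportion over all top lists of its discoveries by $\pi_0\alpha$, where $\pi_0$ is the proportion of true hypotheses. It is uniformly most powerful among monotone methods with that guarantee. Both results extend to general orders of priority, such as that of a volcano plot. When the p-value distribution has a power-law lower tail, allowing level $\alpha$ instead of $\pi_0\alpha$ gains nothing to first order as $\alpha\to0$. The price cannot be avoided by improving BH: in sparse problems, no uniform improvement of BH that is valid under PRDS lets the researcher cut a fixed fraction from the end of the list. The method rests on a characterization of the e-values for a single hypothesis that are valid under PRDS.
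\end{abstract}

\section{Introduction}

\citet{BenjaminiHochberg1995} proposed the False Discovery Rate (FDR) together with the procedure, now called BH, that is still the standard way to control it. \citet{BenjaminiYekutieli2001} proved that BH has FDR at most $\pi_0\alpha$ under Positive Regression Dependency on a Subset (PRDS), where $\pi_0$ is the proportion of true hypotheses. This guarantee concerns one set only. Researchers often report a smaller one, such as the top fifty genes or the corner of a volcano plot, and for that set the guarantee is lost \citep{FinnerRoters2001, EbrahimpoorGoeman2021}. The remedy is \emph{simultaneous} FDR control \citep{Xu2025}, which bounds the expected maximum of the false discovery proportion over a collection of sets. Any member of the collection may then be chosen after seeing the data.

So far, simultaneity has been expensive. By a result of \citet{Su2018}, it holds over all self-consistent subsets of the BH set if BH is run at the level $\alpha'$ that solves $\alpha'(1+\log(1/\alpha'))=\alpha$; see also \citet{FischerXuRamdas2024}. For $\alpha=0.05$ this is $\alpha'=0.0087$. The closed version of this method inherits the correction, and the closed Benjamini-Yekutieli method has a correction of order $\log m$ for $m$ hypotheses \citep{Xu2025}. Other approaches change the error rate to a tail probability \citep{GoemanSolari2011, KatsevichRamdas2020}, or require the filter to be fixed in advance \citep{Katsevich2023}.

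At the other extreme are the uniform improvements of BH under PRDS: minimally adaptive BH \citep{SolariGoeman2017}, closed BH \citep{Goeman2026} and anchored BH \citep{Ramdas2026}. \citet{Goeman2026} proved that all non-empty sets offered by closed BH have the same size. He identified this as a substantial drawback and suggested looking for uniform improvements of BH that favor simultaneity. Anchored BH does offer sets of several sizes, but it pays for them out of the slack $(1-\pi_0)\alpha$, which vanishes in sparse problems. This leaves two questions. Can the power of BH be combined with the freedom to shorten the list? If not, what is the smallest price, and which method pays it?

This paper addresses both. The answer to the second is \emph{harmonic BH}, which replaces the BH statistic $mp_{(k)}/k$ by a harmonically weighted sum of spacings. Under PRDS it controls FDR at $\pi_0\alpha$ simultaneously over all top lists of its discoveries (Theorem~\ref{thm: FDR}). For every vector of p-values, it rejects everything that any other monotone method with this guarantee rejects (Theorem~\ref{thm: UMP}). The same construction gives the uniformly most powerful method for any order of priority in which the researcher may want to select, including selection on p-value and effect size together. If the distribution function of the p-values behaves like $x^\eta$ near zero, harmonic BH acts like BH at level $(1-\eta)\alpha$. As $\alpha\to0$, no monotone top-list method improves on the factor $1-\eta$, even if it may use the full level $\alpha$ (Theorem~\ref{thm: price}).

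The answer to the first question is negative in sparse problems. Consider any method, monotone or not, that is valid under PRDS and always offers a superset of the BH set. Then every set of appreciable size that it offers has asymptotically the same distribution of p-values as the BH set (Theorem~\ref{thm: rigid}). The inability of closed BH to shorten its list is therefore shared by all uniform improvements of BH.

The validity proof needs a new tool. FDR proofs under PRDS, including those of closed and anchored BH, generally rest on an inequality of \citet{BlanchardRoquain2008}. That inequality cannot give our bound. We characterize the e-values for a single hypothesis that are valid under PRDS, and obtain a more general inequality from this characterization.

Section~\ref{sec: methods} defines the methods. Section~\ref{sec: e-values} develops the e-values, and Section~\ref{sec: FDR} uses them to prove simultaneous control. Optimality is the subject of Section~\ref{sec: optimality}, and Section~\ref{sec: rigid} treats uniform improvements of BH. Longer proofs are collected in Appendix~\ref{sec: proofs}. Table~\ref{tab: preview} gives a first impression of the size of the price.

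\begin{table}[!ht]
\caption{Limiting number of discoveries as a fraction of that of BH, at $\alpha=0.05$, when the distribution function of the p-values is proportional to $x^\eta$ up to the BH threshold. The entries are $(1-\eta)^{\eta/(1-\eta)}$ and $(\alpha'/\alpha)^{\eta/(1-\eta)}$; see Section~\ref{sec: optimality}.}
\label{tab: preview}
\centering
\begin{tabular}{lccccc}
\toprule
$\eta$ & 0.1 & 0.2 & 0.3 & 0.4 & 0.5 \\
\midrule
Harmonic BH & 0.99 & 0.95 & 0.86 & 0.71 & 0.50 \\
BH with the correction of Su & 0.82 & 0.65 & 0.47 & 0.31 & 0.17 \\
\bottomrule
\end{tabular}
\end{table}

\section{Harmonic methods} \label{sec: methods}

We keep the notation of \citet{Goeman2026}, with boldface for random quantities. Hypotheses $H_1,\ldots,H_m$ have p-values $\p=(\p_1,\ldots,\p_m)$, ordered as $0=\p_{(0)}\leq\p_{(1)}\leq\ldots\leq\p_{(m)}$. The \emph{top list} $\I_k$ holds the indices of the $k$ smallest p-values, with ties broken by index. The true hypotheses have indices $N\subseteq[m]=\{1,\ldots,m\}$, and $\pi_0=|N|/m$. For $\alpha\in(0,1)$, BH rejects $\I_\b$, where $\b=\max\{k\colon\p_{(k)}\leq k\alpha/m\}$.

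The \emph{simultaneous FDR} of a random collection $\RR$ of subsets of $[m]$ is
\[
\E\Big(\max_{A\in\RR}\FDP(A)\Big),\qquad\textrm{where }\ \FDP(A)=\frac{|A\cap N|}{|A|\vee1}.
\]
All rejected sets $\R=R(\p)$ and collections $\RR=\mathcal{R}(\p)$ are Borel functions of $\p$. A method $R$ is \emph{monotone} if $R(p')\supseteq R(p)$ whenever $p'\leq p$ coordinatewise.

\emph{Harmonic BH} rejects $\I_\r$, where
\begin{equation} \label{def: harmonic}
\t_k=m\sum_{j=1}^k\frac{\p_{(j)}-\p_{(j-1)}}{j},\qquad \r=\max\{0\leq k\leq m\colon\t_k\leq\alpha\}.
\end{equation}
The $\t_k$ are non-decreasing in $k$, so they are the adjusted p-values of the method, and they are computed by one sort and one cumulative sum. Since $m\p_{(k)}/k\leq\t_k\leq m\p_{(k)}$, harmonic BH lies between Bonferroni and BH. Table~\ref{tab: example} shows the calculation for the example of \citet{BenjaminiHochberg1995}. At $\alpha=0.05$, BH, harmonic BH and the method of Su reject 4, 4 and 2 hypotheses. At $\alpha=0.1$ they reject 9, 7 and 3.

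\begin{table}[!ht]
\centering
\small
\begin{tabular}{lccccccccc}
\toprule
$k$ & 1 & 2 & 3 & 4 & 5 & 6 & 7 & 8 & 9 \\
\midrule
$p_{(k)}$ & .0001 & .0004 & .0019 & .0095 & .0201 & .0278 & .0298 & .0344 & .0459 \\
$mp_{(k)}/k$ & .0015 & .0030 & .0095 & .0356 & .0603 & .0695 & .0639 & .0645 & .0765 \\
$t_k$ & .0015 & .0038 & .0113 & .0398 & .0716 & .0908 & .0951 & .1037 & .1229 \\
\bottomrule
\end{tabular}
\caption{The nine smallest of the $m=15$ p-values of the APSAC data. The others exceed 0.3.} \label{tab: example}
\end{table}

The sum in \eqref{def: harmonic} has a familiar form. Fixed critical values $0=c_0\leq c_1\leq\ldots\leq c_m$ control FDR under arbitrary dependence if $m\sum_j(c_j-c_{j-1})/j\leq\alpha$ \citep{BenjaminiYekutieli2001, BlanchardRoquain2008}. Harmonic BH applies this criterion to the critical values $c_j=\p_{(j\wedge k)}$, the smallest ones that let the first $k$ p-values pass. We will see that under PRDS this use of hindsight needs no correction.

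Researchers do not always select on the p-value alone. To cover other kinds of selection, let a \emph{priority rule} be a Borel strict partial order $\prec$ on $[m]\times[0,1]$, chosen in advance, such that
\begin{equation} \label{eq: priority}
(i,u)\prec(i,u')\quad\textrm{whenever }u<u'.
\end{equation}
We say that $j$ \emph{precedes} $i$ at $p$ if $(j,p_j)\prec(i,p_i)$. The interpretation is that the researcher would not keep discovery $i$ while dropping discovery $j$. Accordingly, $A\subseteq R$ is an \emph{initial segment} of $R$ if $A$ contains every $j\in R$ that precedes a member of $A$.

The \emph{harmonic method} for $\prec$ visits the hypotheses in any order in which each comes after its predecessors, and decides that
\begin{equation} \label{def: general}
i\in R(p)\quad\textrm{if and only if}\quad\int_0^{p_i}\frac{du}{n_i(u,p)}\leq\frac\alpha m,
\end{equation}
where
\[
n_i(u,p)=1+\big|\{j\in R(p)\setminus\{i\}\colon(j,p_j)\prec(i,u)\}\big|.
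\]
For $u\leq p_i$, the count $n_i(u,p)$ involves only predecessors of $i$. The recursion is therefore well defined, and the decision on $i$ depends only on the p-values of $i$ and its predecessors. We can think of $n_i(u,p)$ as the length of the shortest list in which $H_i$ could be reported if its p-value were $u$. It is a step function of $u$, so the integral is a finite sum. We give four examples.

\begin{enumerate}
\item \emph{Top lists.} Order by p-value, and then by index. The initial segments of $\I_\r$ are $\I_0,\ldots,\I_\r$, and the method is harmonic BH. Indeed, if the first $k-1$ hypotheses are rejected, the integral for the $k$th is $t_k/m$, and that for any later one is at least as large.

\item \emph{Volcano plots.} Suppose the effect size for $H_i$ is a non-increasing function $x_i(p_i)$ of its p-value, as for z-tests with known standard errors. Let $(j,v)\prec(i,u)$ if $v<u$ and $x_j(v)\geq x_i(u)$. Filtering the discoveries by any pair of cut-offs for p-value and effect size gives an initial segment. Independent two-sample t-tests on normal data are covered by conditioning on the total sums of squares. Given these, the absolute mean differences are non-increasing functions of the two-sided p-values, and the null p-values remain uniform.

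\item \emph{Groups.} Partition the hypotheses, and order by p-value within groups only. The researcher may select any groups, with a separate cut-off for each. If all groups are singletons, every subset is an initial segment and the method is Bonferroni.

\item \emph{Fixed order.} Order by index, and then by p-value. Now $n_i$ does not depend on $u$, and the method is LOND with equal weights \citep{JavanmardMontanari2015}, whose validity under PRDS goes back to \citet{Zrnic2021}.
\end{enumerate}

In the first three examples the order itself depends on the p-values, and the integral in \eqref{def: general} accounts for this. The only structural property we need is Lemma~\ref{lem: monotone}. It holds because lowering a p-value can only move a discovery ahead of a given position $(i,u)$.

\begin{lemma} \label{lem: monotone}
The harmonic method is monotone. The function $n_i(u,p)$ is Borel, non-decreasing in $u\in[0,1]$, and coordinatewise non-increasing in $p$.
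\end{lemma}

\section{E-values under PRDS} \label{sec: e-values}

We say that PRDS holds at $i$ if
\begin{gather}
\P(\p_i\leq x)\leq x\ \textrm{ for all }x\in[0,1],\ \textrm{ and} \label{eq: valid}\\
\textrm{the distribution of $\p$ given $\p_i=x$ is stochastically non-decreasing in $x$.} \label{eq: PRDS}
\end{gather}
Condition \eqref{eq: PRDS} means that, for $x$ in a set of probability one, $\P(\p\in D\mid\p_i=x)$ is non-decreasing for all increasing Borel sets $D$. By ``under PRDS'' we mean for every $N$ and every distribution for which PRDS holds at all $i\in N$. This is the original definition of \citet{BenjaminiYekutieli2001}. It covers independent p-values and one-sided normal tests with non-negative correlations.

Call a function $z\colon(0,1)\to[0,1]^m$ an \emph{$i$-path} if it is coordinatewise non-decreasing and $z_i(s)\geq s$ for all $s$. Theorem~\ref{thm: paths} reduces the validity of an e-value under PRDS to a deterministic condition along such paths. It is an application of the monotone coupling theorem of \citet{KamaeKrengel1978}.

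\begin{theorem} \label{thm: paths}
Let $e\colon[0,1]^m\to[0,\infty)$ be Borel. We have $\E(e(\p))\leq1$ for all distributions for which PRDS holds at $i$ if and only if
\[
\int_0^1e(z(s))\,ds\leq1\quad\textrm{for every $i$-path }z.
\]
\end{theorem}

We use Theorem~\ref{thm: paths} to construct e-values in which a whole weight function for $\p_i$, rather than only a threshold, depends on the data.

\begin{theorem} \label{thm: inequality}
Let $w\colon[0,1]\times[0,1]^m\to[0,\infty)$ be Borel, non-increasing in its first argument, and coordinatewise non-decreasing in its second. If PRDS holds at $i$, then for every $\gamma>0$,
\[
\E\bigg(w(\p_i,\p)\,1\Big\{\int_0^{\p_i}w(u,\p)\,du\leq\gamma\Big\}\bigg)\leq\gamma.
\]
\end{theorem}

\begin{proof}
Let $z$ be an $i$-path, and let $S$ be the set of $s$ for which the indicator equals one at $z(s)$. Take any $s^*\in S$. For $s\leq s^*$ we have $z_i(s)\geq s$ and $z(s)\leq z(s^*)$, so that $w(z_i(s),z(s))\leq w(s,z(s^*))$. Since also $s^*\leq z_i(s^*)$,
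\[
\int_0^{s^*}w(z_i(s),z(s))\,ds\leq\int_0^{z_i(s^*)}w(s,z(s^*))\,ds\leq\gamma.
\]
Letting $s^*$ tend to $\sup S$ gives $\int_Sw(z_i(s),z(s))\,ds\leq\gamma$, which is trivial if $S$ is empty. Now apply Theorem~\ref{thm: paths}.
\end{proof}

For $w(u,p)=1/f(p)$, with $f$ positive and non-increasing, and $\gamma=1$, Theorem~\ref{thm: inequality} is the inequality $\E(1\{\p_i\leq f(\p)\}/f(\p))\leq1$ of \citet{BlanchardRoquain2008}. The dependence of $w$ on $u$ is new, and Remark~\ref{rem: weak} below shows that it cannot be obtained from their inequality.

\section{Simultaneous FDR control} \label{sec: FDR}

A false discovery does most damage in the shortest list that can contain it. Theorem~\ref{thm: FDR} charges every false discovery this maximal amount and bounds the expected total. For harmonic BH, the total is the sum of the reciprocal ranks of the false discoveries.

\begin{theorem} \label{thm: FDR}
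Let $\R$ be the set rejected by the harmonic method for any priority rule, and let $\RR$ be the collection of its initial segments. Under PRDS,
\[
\E\Big(\max_{A\in\RR}\FDP(A)\Big)\leq\E\bigg(\sum_{i\in N\cap\R}\frac1{n_i(\p_i,\p)}\bigg)\leq\pi_0\alpha.
\]
In particular, harmonic BH satisfies $\E\big(\max_{k\leq\r}\FDP(\I_k)\big)\leq\pi_0\alpha$.
\end{theorem}

\begin{proof}
An initial segment $A$ that contains $i$ contains all rejected predecessors of $i$, so $|A|\geq n_i(\p_i,\p)$. This gives the first inequality. By Lemma~\ref{lem: monotone}, Theorem~\ref{thm: inequality} applies to $w=1/n_i$ and $\gamma=\alpha/m$, and by \eqref{def: general} its indicator is $1\{i\in\R\}$. Sum over $i\in N$.
\end{proof}

In the language of e-Closure \citep{Xu2025}, the proof shows that
\[
\e_i=\frac{m\,1\{i\in\R\}}{\alpha\,n_i(\p_i,\p)}
\]
is an e-value for $H_i$. The averages $\e_S=|S|^{-1}\sum_{i\in S}\e_i$ form an e-collection whose closure contains $\RR$.

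\begin{remark} \label{rem: minimal size}
A researcher who will not report very short lists need not pay for them. Let $\ell(p)\geq1$ be Borel and coordinatewise non-increasing, and replace $n_i(u,p)$ by $n_i(u,p)\vee\ell(p)$ in \eqref{def: general}. The proofs of Lemma~\ref{lem: monotone} and Theorem~\ref{thm: FDR} then give simultaneous control over all initial segments of size at least $\ell(\p)$. For top lists, the denominator $j$ in \eqref{def: harmonic} becomes $j\vee\ell(\p)$. The choice $\ell(\p)=1\vee\lambda\b$ gives harmonic BH at $\lambda=0$ and BH at $\lambda=1$.
\end{remark}

\begin{remark} \label{rem: weak}
\citet{BlanchardRoquain2008} and \citet{Goeman2026} use a weaker form of PRDS, which conditions on $\p_i\leq x$ instead of $\p_i=x$. The bound of Theorem~\ref{thm: FDR} can fail under that form. Take $m=2$ and $N=\{1\}$, with $\p_1$ uniform and $\p_2\in\{\alpha/4,1\}$. Let $\P(\p_2=\alpha/4\mid\p_1=x)$ be $1$ for $x\leq\alpha/4$, $0$ for $\alpha/4<x\leq\alpha/2$, and $1/2$ for larger $x$. Then $\P(\p_2=\alpha/4\mid\p_1\leq x)$ is non-increasing, which for a two-valued $\p_2$ implies the weak form. The maximal FDP of harmonic BH is $1$ if $\p_1\leq\alpha/2$, and it is $1/2$ if $\alpha/2<\p_1\leq3\alpha/4$ and $\p_2=\alpha/4$. Its expectation is $9\alpha/16>\pi_0\alpha$. The inequality of Blanchard and Roquain holds in this example, so no argument based on that inequality alone can prove Theorem~\ref{thm: FDR}.
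\end{remark}

\section{Optimality} \label{sec: optimality}

We first compare harmonic methods with others that give the same guarantee. Theorem~\ref{thm: UMP} shows that no trade-offs remain within that class, since it has a greatest element. The reason is that the integral in \eqref{def: general} is the simultaneous FDR incurred when $H_i$ is the only true hypothesis.

\begin{theorem} \label{thm: UMP}
Fix a priority rule, with harmonic method $R$. Let $R'$ be a method under which a rejected hypothesis stays rejected if its own p-value is lowered. Suppose the initial segments of $R'(\p)$ have simultaneous FDR at most $\pi_0\alpha$ whenever the p-values are independent and the null p-values uniform. Then $R'(p)\subseteq R(p)$ for every $p\in[0,1]^m$.
\end{theorem}

Closed BH shows that the gap between $\pi_0\alpha$ and $\alpha$ can be turned into power. In the rest of this section we therefore allow competitors the full level $\alpha$, and restrict attention to top lists. Call $R'$ a \emph{monotone top-list method at level $\alpha$} if it is monotone, rejects a top list $\I_{\r'}$, and satisfies $\E(\max_{k\leq\r'}\FDP(\I_k))\leq\alpha$ under PRDS.

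A single true hypothesis no longer constrains such a method much. Positive dependence, however, allows a whole block of true hypotheses to move as one. This gives a finite-sample bound in which the harmonic sum reappears, shifted by the block size.

\begin{proposition} \label{prop: blocks}
Let a monotone top-list method at level $\alpha$ reject at least $k\geq1$ hypotheses at $p$. Let $p_{(k)}<q\leq1$, and let $g$ and $s$ be positive integers with $gs\leq|\{i\colon p_i\geq q\}|$. Then
\[
gs\Big(1-\frac{p_{(k)}}q\Big)^g\;\sum_{j=1}^k\frac{p_{(j)}-p_{(j-1)}}{j-1+s}\leq\alpha.
\]
\end{proposition}

For stepwise methods of the classical kind, this leaves room only for a correction like that of Holm.

\begin{corollary} \label{cor: stepwise}
Suppose the step-up or step-down method with critical values $\alpha c_1\leq\ldots\leq\alpha c_m$ is a monotone top-list method at level $\alpha$ for every $\alpha$. If it rejects $k<m$ hypotheses at $p$ and level $\alpha$, then harmonic BH at level $\alpha m/(m-k)$ rejects at least $k$.
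\end{corollary}

\begin{proof}
Multiply $\alpha$ and the $k$ smallest p-values by $\epsilon<1$, and set the other p-values to 1. The method still rejects at least $k$ hypotheses. Apply Proposition~\ref{prop: blocks} with $q=1$, $s=1$ and $g=m-k$, and let $\epsilon\to0$. This gives $(m-k)t_k/m\leq\alpha$.
\end{proof}

To compare with all monotone top-list methods, we measure power in the usual mixture model. Let $\p_1,\p_2,\ldots$ be independent with a continuous, concave and strictly increasing distribution function $F$ on $[0,1]$, with $F(0)=0$. Suppose that, for some $0<\eta<1$,
\begin{equation} \label{eq: RV}
\lim_{x\to0}F(\theta x)/F(x)=\theta^\eta\quad\textrm{for all }\theta>0.
\end{equation}
An example is the beta-uniform mixture $F(x)=(1-\pi_1)x+\pi_1x^\eta$ of \citet{PoundsMorris2003}. BH rejects a limiting fraction $\beta_\alpha=F(\tau_\alpha)$, where $\tau_\alpha>0$ solves $\tau_\alpha/F(\tau_\alpha)=\alpha$ \citep{GenoveseWasserman2002}. The corresponding fraction for harmonic BH will be $\rho_\alpha=F(\sigma_\alpha)$, where $\sigma_\alpha$ solves
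\[
\int_0^{\sigma_\alpha}\frac{du}{F(u)}=\alpha.
\]

\begin{theorem}[Price of simultaneity] \label{thm: price}
In the model above, the following hold.
\begin{enumerate}
\item[(i)] For harmonic BH, $\r/m\to\rho_\alpha$ in probability as $m\to\infty$.
\item[(ii)] For every $\epsilon>0$ there is an $\alpha_0>0$, depending only on $\epsilon$ and $F$, such that every sequence of monotone top-list methods at a level $\alpha<\alpha_0$ has $\limsup_m\r'/m\leq(1+\epsilon)\rho_\alpha$ almost surely.
\item[(iii)] As $\alpha\to0$, we have $\rho_\alpha/\beta_\alpha\to(1-\eta)^{\eta/(1-\eta)}$.
\end{enumerate}
\end{theorem}

If $F$ is proportional to $x^\eta$ on $[0,\tau_\alpha]$, the ratio in (iii) equals its limit, and $\beta_{\alpha'}/\beta_\alpha=(\alpha'/\alpha)^{\eta/(1-\eta)}$. These are the values in Table~\ref{tab: preview}.

Since $\alpha'/\alpha\to0$, the method of Su retains a vanishing fraction of the discoveries of harmonic BH as $\alpha\to0$. Closing it does not change this. A set $A$ offered by the closed version satisfies $|A\cap S|/|A|\leq\alpha'/\p_S$ for all $S$, where $\p_S$ is the Simes p-value \citep{Xu2025}. Take $S=[m]\setminus\I_d$ with $d=\lfloor|A|/2\rfloor$. Then $\p_S\leq2\alpha'$, so some $k>d$ has $\p_{(k)}\leq2\alpha'(k-d)/(m-d)\leq2\alpha'k/m$. Hence $|A|$ is at most twice the number of BH rejections at level $2\alpha'$. In return, those methods need a weaker dependence assumption, and also offer sets that are not top lists.

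\begin{remark}
The price in Theorem~\ref{thm: price} is due to dependence. Suppose validity is required only for independent null p-values, and let $\delta<\alpha/2$. With probability at least $1-2\delta$, the number of null p-values not exceeding $x$ is, for all $x$, at most $mx/\delta$ \citep{Daniels1945} and at most $mx+\sqrt{m\log(1/\delta)}$ \citep{Massart1990}. Step down as long as the smaller of these bounds at $x=\p_{(k)}$ is at most $(\alpha-2\delta)k$. This method is monotone, and its top lists have simultaneous FDR at most $\alpha$. By part (i) and $m\p_{(k)}/k\leq\t_k$, the first bound carries it through a positive fraction of the ranks. The second then carries it to the fraction $\beta_{\alpha-2\delta}$, which is arbitrarily close to that of BH.
\end{remark}

\section{Uniform improvements of BH} \label{sec: rigid}

We return to the suggestion of \citet{Goeman2026} to improve BH in the direction of simultaneity. Such an improvement need not offer all top lists and need not be monotone, so Section~\ref{sec: optimality} does not exclude it. It might, for example, offer the top half of the BH list only when the data look favorable. We show that this is impossible in sparse problems, even for very regular data.

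We fix $\alpha$ and allow the distribution of the p-values to change with $m$.

\begin{assumption} \label{ass: regular}
The p-values are independent with distribution function $F=F_m$, which has a positive, non-increasing, continuously differentiable density $f$ on $(0,1)$. There is a $\tau=\tau_m\in(0,1)$ with $\tau=\alpha F(\tau)$, and $\beta_m=F(\tau)$ satisfies $m\beta_m\to\infty$. For a constant $\kappa>0$ and all $x\leq\tau$ with $F(x)\geq1/m$,
\begin{equation} \label{eq: kappa}
\kappa\leq\frac{xf(x)}{F(x)}\leq1-\kappa\qquad\textrm{and}\qquad-\frac{xf'(x)}{f(x)}\geq\kappa.
\end{equation}
\end{assumption}

Here $\beta_m$ is, to first order, the fraction of hypotheses rejected by BH. For $\alpha\leq1/2$, the beta-uniform mixture satisfies \eqref{eq: kappa} with $\kappa=\eta(1-\eta)/2$ for every $\pi_1>0$, since its second term is at least its first on $(0,\tau]$. It has $\beta_m\leq2\pi_1$.

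We measure how much a non-empty set $A$ differs from the BH set by the Kolmogorov distance between their p-values,
\[
\boldsymbol\Delta(A)=\sup_x\bigg|\frac{|\{i\in A\colon\p_i\leq x\}|}{|A|}-\frac{|\{i\in\I_\b\colon\p_i\leq x\}|}{\b\vee1}\bigg|.
\]
For example, $\boldsymbol\Delta(\I_k)=1-k/\b$ for $1\leq k\leq\b$.

\begin{theorem} \label{thm: rigid}
For each $m$, let $\RR=\mathcal{R}(\p)$ have simultaneous FDR at most $\alpha$ under PRDS, and suppose that for every $p$ some member of $\mathcal{R}(p)$ contains the set rejected by BH. Under Assumption~\ref{ass: regular}, for every $\epsilon\in(0,1)$,
\[
\P\big(\textrm{some }A\in\RR\textrm{ has }|A|\geq\epsilon\b\textrm{ and }\boldsymbol\Delta(A)\geq\epsilon\big)\leq C\beta_m+o(1)
\]
as $m\to\infty$, where $C$ depends only on $\epsilon$ and $\kappa$.
\end{theorem}

If $\beta_m\to0$, then with probability tending to one the method offers no top list of length between $\epsilon\b$ and $(1-\epsilon)\b$. Nor does it offer any other set of that size that noticeably favors small p-values. The theorem applies to anchored BH with any choice of local e-values. Like the bounds in Section~\ref{sec: optimality}, it also applies to methods valid under the weak form of PRDS, since these are valid under \eqref{eq: PRDS}.

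The proof embeds the independent model as one state of a PRDS model with three hidden states. In the first state the true hypotheses are placed so that $A$ has a larger FDP than the BH set. The second state restores uniformity of the null p-values below the BH threshold, without changing that threshold or the FDP of BH. The third restores uniformity above it. In this model BH alone uses up at least about $(1-\beta_m)\alpha$, so that at most $\beta_m\alpha$ is left to pay for $A$.

\section{Discussion}

Under PRDS, a researcher facing a sparse problem must choose between keeping every discovery of BH and being allowed to shorten the list. For a researcher who prefers the second, harmonic BH is the natural method. It has no tuning parameter, is as fast as BH, and is uniformly most powerful among monotone methods at level $\pi_0\alpha$. Its price adapts to the data, and is small when the leading p-values lie far below their BH critical values. This is the same feature of the data that closed BH turns into extra discoveries.

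Harmonic BH rejects nothing unless Bonferroni rejects something. By Theorem~\ref{thm: UMP}, this is unavoidable for a monotone method at level $\pi_0\alpha$ if a list of length one may be reported. When signals are many but weak, a minimal list length as in Remark~\ref{rem: minimal size} is likely to be the better choice. Both the priority rule and $\alpha$ must be fixed before seeing the data.

Some questions remain open. Optimality at the full level $\alpha$, among all monotone top-list methods, is proved to first order as $\alpha\to0$. At a conventional level such as 0.05, the bound of Proposition~\ref{prop: blocks} leaves considerable room, and closing the e-values of Section~\ref{sec: FDR} may give worthwhile gains. The constant in Theorem~\ref{thm: rigid} is very large and has not been optimized. That theorem also says nothing about lists much shorter than that of BH, or about selection unrelated to the p-values. Finally, Remark~\ref{rem: weak} shows that the two forms of PRDS support different methods, and the worst case of harmonic BH under the weak form is not determined here.

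The e-Closure principle reduces the design of FDR methods to the design of e-values. Theorem~\ref{thm: paths} says which e-values for a single hypothesis are available under PRDS. There are more of them than the inequality of Blanchard and Roquain provides, and they may be useful for other problems in which the cost of a false discovery depends on the data.

\appendix

\section{Deferred proofs} \label{sec: proofs}

Throughout, $\F$ denotes the empirical distribution function of $\p_1,\ldots,\p_m$.

\begin{proof}[Proof of Lemma~\ref{lem: monotone}]
By \eqref{eq: priority} and transitivity,
\begin{equation} \label{eq: transitive}
(j,p_j)\prec(i,u),\quad p_j'\leq p_j,\quad u\leq u'\qquad\textrm{imply}\qquad(j,p'_j)\prec(i,u').
\end{equation}
Let $p'\leq p$. We show that $i\in R(p)$ implies $i\in R(p')$ by induction along the order at $p$. Let $u\leq p'_i$. Any $j$ counted in $n_i(u,p)$ precedes $i$ at $p$, so $j\in R(p')$ by the induction hypothesis. By \eqref{eq: transitive}, $j$ is then counted in $n_i(u,p')$. The integral in \eqref{def: general} is therefore no larger at $p'$ than at $p$, and $i\in R(p')$.

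The monotonicity of $n_i$ for all $u\in[0,1]$ now follows from $R(p')\supseteq R(p)$ and \eqref{eq: transitive}. For measurability, partition $[0,1]^m$ into the finitely many Borel sets on which the order induced on $[m]$ is constant. On each of these, apply Fubini's theorem along the recursion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: paths}]
Let $z$ be an $i$-path and $\p=z(\mathbf u)$, with $\mathbf u$ uniform. Then $\p_i\geq\mathbf u$ gives \eqref{eq: valid}. Conditioning on $\p_i=x$ confines $\mathbf u$ to the interval $z_i^{-1}(x)$. These intervals are ordered as $x$ is, which gives \eqref{eq: PRDS}. Since $\E(e(\p))=\int_0^1e(z(s))\,ds$, the condition is necessary.

For sufficiency we use the following result of \citet{KamaeKrengel1978}. If $Q_s$, $s\in(0,1)$, is a stochastically non-decreasing family of distributions on $[0,1]^m$, there is a process $\z$ with non-decreasing sample paths such that $\z(s)$ has distribution $Q_s$ for every $s$.

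Let PRDS hold at $i$, and let $x(s)$ be the quantile function of $\p_i$. By \eqref{eq: valid}, $x(s)\geq s$. Let $Q_s$ be the distribution of $\p$ given $\p_i=x(s)$, so that $\p$ has distribution $\int_0^1Q_s\,ds$. Outside a null set of $s$, the family $Q_s$ is stochastically non-decreasing and $Q_s$ is concentrated on $\{p\colon p_i\geq s\}$. On the null set, redefine $Q_s$ as the weak limit from the left. This limit exists by monotonicity and compactness, and both properties then hold for all $s$.

Take the process $\z$ for this family, and replace it by its limit from the left, which is jointly measurable. The monotone function $s\mapsto\E(\sum_j\z_j(s))$ has countably many jumps, so this changes the distribution of $\z(s)$ for only countably many $s$. Almost surely $\z_i(s)\geq s$ on a countable dense set, and hence for all $s$. Thus $\z$ is almost surely an $i$-path, and
\[
\E(e(\p))=\int_0^1\E\big(e(\z(s))\big)\,ds=\E\Big(\int_0^1e(\z(s))\,ds\Big)\leq1.\qedhere
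\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: UMP}]
We show that $i\in R'(p)$ implies $i\in R(p)$, for all $i$ and $p$ together, by induction on the number of predecessors of $i$ at $p$.

Let $i\in R'(p)$. For $u\leq p_i$, let $p^u$ be $p$ with $p_i$ replaced by $u$. Then $i\in R'(p^u)$, and by transitivity
\[
A_u=\{i\}\cup\{j\in R'(p^u)\setminus\{i\}\colon(j,p_j)\prec(i,u)\}
\]
is an initial segment of $R'(p^u)$.

Take $j\in A_u\setminus\{i\}$; in the base case there is no such $j$. Since $j$ precedes $i$ both at $p^u$ and at $p$, the predecessors of $j$ do not include $i$ and are the same at both vectors. They form a strict subset of the predecessors of $i$ at $p$. The induction hypothesis gives $j\in R(p^u)$. The harmonic decision on $j$ depends only on the p-values of $j$ and its predecessors, so $j\in R(p)$. It follows that $|A_u|\leq n_i(u,p)$.

Now let $N=\{i\}$, let $\p_i$ be uniform, and let $\p_j=p_j$ for $j\neq i$. These p-values are independent and $\pi_0=1/m$. The assumption on $R'$ gives
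\[
\frac\alpha m\geq\int_0^{p_i}\frac{du}{|A_u|}\geq\int_0^{p_i}\frac{du}{n_i(u,p)},
\]
so that $i\in R(p)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop: blocks}]
Let $N$ consist of $gs$ indices with $p_i\geq q$, divided into $g$ blocks of size $s$. Define random p-values $\p'$ as follows. For $i\notin N$, let $\p'_i=p_i$. All members of a block share one value. On an event $L$ of probability $q$, the $g$ block values are independent and uniform on $[0,q]$. Otherwise they are independent and uniform on $(q,1]$.

Each null p-value is uniform. Given that it equals $x$, its own block equals $x$, and the other blocks are independent and uniform on $[0,q]$ if $x\leq q$, and on $(q,1]$ if $x>q$. Hence PRDS holds.

On $L$ we have $\p'\leq p$. By monotonicity the method still rejects the hypothesis that had rank $k$ at $p$, and its p-value $p_{(k)}<q$ is unchanged. Suppose that $L$ occurs and that the smallest block value is $u\in(p_{(j-1)},p_{(j)})$, with $j\leq k$. The method rejects a top list, so it rejects the top list $\{i\colon\p'_i\leq u\}$. Almost surely this list consists of $s$ true and $j-1$ false hypotheses. The smallest block value has sub-density $g(1-u/q)^{g-1}$ on $L$. Therefore,
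\[
\alpha\geq\sum_{j=1}^k\int_{p_{(j-1)}}^{p_{(j)}}\frac{s}{j-1+s}\,g\Big(1-\frac uq\Big)^{g-1}du,
\]
and the result follows from $(1-u/q)^{g-1}\geq(1-p_{(k)}/q)^g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: price}]
Let $T(x)=\int_0^xdu/F(u)$. By \eqref{eq: RV} and Karamata's theorem \citep[Section 1.5.6]{Bingham1987}, $T$ is finite and, as $x\to0$,
\begin{equation} \label{eq: Karamata}
T(x)\sim\frac{x}{(1-\eta)F(x)},\qquad\textrm{so that}\qquad\frac{T(\theta x)}{T(x)}\to\theta^{1-\eta}\ \textrm{ for all }\theta>0.
\end{equation}
In particular $x/F(x)\to0$. Since $T$ is continuous and strictly increasing with $T(1)\geq1$, the value $\sigma_\alpha\in(0,1)$ is well defined. Both $\sigma_\alpha$ and $\tau_\alpha$ tend to zero with $\alpha$.

(i) Let $\mathbf T(x)=\int_0^xdu/(\F(u)+1/m)$, so that $\t_k=\mathbf T(\p_{(k)})$. A binomial variable $\mathbf n$ with parameters $m$ and $F(u)$ satisfies $\E(1/(\mathbf n+1))\leq1/((m+1)F(u))$. Hence $\E(\mathbf T(\delta))\leq T(\delta)$, which tends to zero with $\delta$. On $[\delta,1]$, the integrand of $\mathbf T$ converges uniformly to $1/F$ by the Glivenko-Cantelli theorem. It follows that $\mathbf T(x)\to T(x)$ in probability for every $x$. So for every $\delta>0$, with probability tending to one, harmonic BH rejects all p-values below $\sigma_\alpha-\delta$ and none above $\sigma_\alpha+\delta$. This proves (i).

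(ii) Choose $\theta>1$ with $\theta^\eta<1+\epsilon$. Next, choose $q,\delta\in(0,1)$ so small that
\[
(1-F(q))(1-\delta^{1-\eta})\theta^{1-\eta}>1.
\]
Let $x=\theta\sigma_\alpha$ and $g=\lceil(xF(x))^{-1/2}\rceil$, and define
\[
l_\alpha=(1-F(q))\Big(1-\frac xq\Big)^g\int_0^x\frac{du}{F(u)+1/g}.
\]
As $\alpha\to0$, we have $gx\to0$ and $gF(\delta x)\to\infty$, because $x/F(x)\to0$. So $(1-x/q)^g\to1$, and the integral is at least $(1-o(1))(T(x)-T(\delta x))$. By \eqref{eq: Karamata} and $\alpha=T(\sigma_\alpha)$, we get $\liminf_{\alpha\to0}l_\alpha/\alpha>1$. Choose $\alpha_0$ such that, for all $\alpha<\alpha_0$, we have $l_\alpha>\alpha$, $x<q$ and $F(x)\leq(1+\epsilon)\rho_\alpha$.

Fix $\alpha<\alpha_0$ and a realization for which $\F\to F$ uniformly. Let $k=\lfloor mF(x)\rfloor$, so that $\p_{(k)}\to x$. Suppose $\r'\geq k$ for infinitely many $m$. For these $m$, apply Proposition~\ref{prop: blocks} with $s=\lfloor|\{i\colon\p_i\geq q\}|/g\rfloor$. Since $s/m\leq1/g$, it gives
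\[
\frac{gs}m\Big(1-\frac{\p_{(k)}}q\Big)^g\int_0^{\p_{(k)}}\frac{du}{\F(u)+1/g}\leq\alpha.
\]
The left-hand side tends to $l_\alpha>\alpha$, a contradiction. Hence $\limsup_m\r'/m\leq F(x)\leq(1+\epsilon)\rho_\alpha$.

(iii) By \eqref{eq: Karamata}, $T(\tau_\alpha)\sim\alpha/(1-\eta)=T(\sigma_\alpha)/(1-\eta)$. As $T$ is increasing, the second part of \eqref{eq: Karamata} gives $\sigma_\alpha/\tau_\alpha\to(1-\eta)^{1/(1-\eta)}$. The result follows from \eqref{eq: RV} and the monotonicity of $F$.
\end{proof}

For Theorem~\ref{thm: rigid} we need a helper lemma, which says that BH does not notice changes in the distribution well below its threshold. From here on we write $\beta=\beta_m$.

\begin{lemma} \label{lem: BH stable}
Let $F$ be as in Assumption~\ref{ass: regular}, fix $\zeta\in(0,1/2)$, and let $\xi=(1-\zeta)\tau$. If the p-values are independent with a common distribution function that equals $F$ on $[\xi,1]$, then $\b/(m\beta)\to1$ in probability.
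\end{lemma}

\begin{proof}
By concavity $F(\xi)\geq\beta/2$. The process $\F(x)/F(x)$, $x\geq\xi$, is a reverse martingale with mean 1 and variance at most $2/(m\beta)$. By Doob's inequality it converges to 1 uniformly, in probability.

For large $m$, the upper bound on $xf/F$ in \eqref{eq: kappa} gives $\alpha F(x)/x\geq(\tau/x)^\kappa$ on $[\xi,\tau]$. Together with concavity it gives $\alpha F(x)/x\leq1-\kappa+\kappa\tau/x$ on $[\tau,1]$. The BH threshold $\alpha\b/m$ is the largest $x$ with $\alpha\F(x)\geq x$. Its ratio to $\tau=\alpha\beta$ therefore tends to 1 in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: rigid}]
Taking $C\geq2$, we may assume that $\beta\leq1/2$. Let $v(x)=F(x)/\beta$, so that $v(\tau)=1$. Define the constants
\[
l=\lceil3/\epsilon\rceil,\qquad\delta=\frac1{4l^2},\qquad\theta=\frac{\kappa\delta}2,\qquad v_0=\frac{\epsilon\theta\delta}2.
\]
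Let $x_0$ solve $v(x_0)=v_0$, and let $c_0=f(x_0)$. For large $m$ we have $F(x_0)\geq1/m$, so \eqref{eq: kappa} holds on $[x_0,\tau]$. Its lower bound on $xf/F$ gives $x_0\geq\tau v_0^{1/\kappa}$, and hence
\begin{equation} \label{eq: c0}
c_0\leq F(x_0)/x_0\leq v_0^{-1/\kappa}/\alpha.
\end{equation}

\emph{Step 1: reduction to one cell.} Divide $[0,1]$ into $l$ cells of equal length. Let $h_j$ vanish outside cell $j$ and within distance $\delta$ of its endpoints, equal 1 in the cell at distance $2\delta$ or more from its endpoints, and be linear in between. Then $h_j$ has Lipschitz constant $1/\delta$ and integral $\bar h=1/l-3\delta$. Let $E_j$ be the event that some non-empty $A\in\RR$ has
\begin{equation} \label{eq: deficit}
|A|\geq\epsilon\b\qquad\textrm{and}\qquad\frac1{|A|}\sum_{i\in A}h_j(v(\p_i))\leq\bar h-\delta.
\end{equation}
Suppose no $E_j$ occurs, and let $A\in\RR$ be non-empty with $|A|\geq\epsilon\b$. Each cell then holds at least a fraction $1/l-1/l^2$ of the values $v(\p_i)$, $i\in A$. The empirical distribution function of the p-values in $A$ is therefore within $2/l\leq2\epsilon/3$ of $v\wedge1$.

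For the BH set, this function is $(m\F/\b)\wedge1$. By Lemma~\ref{lem: BH stable}, Chebyshev's inequality and monotonicity, its uniform distance to $v\wedge1$ tends to zero in probability. The probability in the theorem is thus at most $\sum_j\P(E_j)+o(1)$. We fix $j$, write $h=h_j$, and bound $\omega_m=\P(E_j)$.

\emph{Step 2: splitting the density.} Define
\[
\mu(x)=\big(f(x)\wedge c_0\big)\big(1-\theta h(v(x))\big),\qquad\nu=f-\mu,\qquad d=\int_0^1\nu(x)\,dx,\qquad\pi=1-d.
\]
The function $\mu$ is continuous and non-increasing. Indeed, it equals $c_0$ on $(0,x_0]$, because $v_0<\delta$, and it equals $f$ on $[\tau,1)$. On $[x_0,\tau]$ we have $xf(x)\leq F(x)\leq\beta$, so that almost everywhere the derivative of $\log\mu$ with respect to $v$ is
\[
\frac{xf'(x)}{f(x)}\cdot\frac\beta{xf(x)}-\frac{\theta h'(v)}{1-\theta h(v)}\leq-\kappa+\frac{2\theta}\delta=0.
\]
Moreover,
\begin{equation} \label{eq: posterior}
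\theta h(v(x))\leq\frac{\nu(x)}{f(x)}\leq\theta h(v(x))+1\{x\leq x_0\},\qquad\textrm{and}\qquad\theta\bar h\beta\leq d\leq\beta.
\end{equation}

Fix $\zeta\in(0,\delta)$ and let $\xi=(1-\zeta)\tau$. By concavity $v(\xi)\geq1-\delta$, so $\nu$ vanishes on $[\xi,1)$. Let $c=(F(\xi)-d)/\xi$ be the average of $\mu$ over $(0,\xi]$. Since $f$ is strictly decreasing on $[x_0,\tau]$, we have $f(\xi)<c<c_0$.

\emph{Step 3: a PRDS model.} Define non-negative functions $a_1,a_2,a_3$ with sum 1 by
\[
a_1(x)=\frac{\mu(x)}{c_0},\qquad a_1(x)+a_2(x)=\begin{cases}1&\textrm{if }x\leq\xi;\\ f(x)/c&\textrm{if }x>\xi.\end{cases}
\]
Both $a_1$ and $a_1+a_2$ are non-increasing. The integrals $q_z=\int_0^1a_z(x)\,dx$ are positive, and
\[
q_1=\frac\pi{c_0},\qquad q_1+q_2=\xi+\frac{1-F(\xi)}c=\frac\pi c.
\]
Let $f_z=a_z/q_z$. Then $f_1=\mu/\pi$, and $f_1=f_2=f/\pi$ on $(\xi,1)$.

These three densities are stochastically increasing in $z$. On $(0,\xi]$, $f_1$ is non-increasing, $f_2$ is non-decreasing, and they have the same mass, so $f_1$ is stochastically smaller than $f_2$. On $(\xi,1)$, $f_2$ is non-increasing, while $f_3$ is non-decreasing and has all its mass there. The uniform distribution on $(\xi,1)$ therefore lies stochastically between $f_2$ and $f_3$.

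Draw a state $\z\in\{1,2,3\}$ with probabilities $q_1,q_2,q_3$. Independently, let each index belong to a set $\mathbf N$ of true hypotheses with probability $\pi$. Given $\z$ and $\mathbf N$, draw the p-values independently, with density $f_\z$ for $i\in\mathbf N$ and density $\nu/d$ for $i\notin\mathbf N$.

Condition on $\mathbf N$, and let $i\in\mathbf N$. The density of $\p_i$ is $a_1+a_2+a_3=1$. Given $\p_i=x$, the state has probabilities $a_1(x),a_2(x),a_3(x)$, which are stochastically non-decreasing in $x$. Given the state, the other p-values are independent and stochastically non-decreasing in it. Hence PRDS holds given $\mathbf N$. Writing $\mathbf w=\max_{A\in\RR}\FDP(A)$ and averaging over $\mathbf N$, we get $\E(\mathbf w)\leq\alpha$ in this model.

\emph{Step 4: the cost of BH and of $A$.} Given $\z=z$, the p-values are independent with density $\pi f_z+\nu$. For $z=1$ and $z=2$ this equals $f$ on $(\xi,1)$, so Lemma~\ref{lem: BH stable} applies. In both states, with probability tending to one, the BH threshold exceeds $\xi$ and BH rejects all false hypotheses. Any superset of the BH set then has FDP at least $1-(m-|\mathbf N|)/\b$. Since $m-|\mathbf N|$ is binomial with mean $md\leq m\beta$, we find that in both states
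\begin{equation} \label{eq: baseline}
\mathbf w\geq1-d/\beta-o_\P(1).
\end{equation}

Given $\z=1$, the p-values have exactly the distribution of Assumption~\ref{ass: regular}, so $E_j$ has probability $\omega_m$. Given also $\p$, hypothesis $i$ is false with probability $\nu(\p_i)/f(\p_i)$. On $E_j$, choose a set $A$ satisfying \eqref{eq: deficit} as a function of $\p$. By \eqref{eq: posterior} and $m\F(x_0)/\b=v_0+o_\P(1)$,
\begin{align*}
\E(\mathbf w\mid\p,\z=1)&\geq1-\frac1{|A|}\sum_{i\in A}\frac{\nu(\p_i)}{f(\p_i)}
\geq1-\theta(\bar h-\delta)-\frac{v_0}\epsilon-o_\P(1)\\
&\geq1-\frac d\beta+\frac{\theta\delta}2-o_\P(1).
\end{align*}
Use this bound on $E_j$ in state 1, and use \eqref{eq: baseline} in the rest of states 1 and 2. As $\mathbf w\geq0$, the error terms can be taken bounded, so their expectations vanish. We obtain
\[
\alpha\geq\frac\pi c\Big(1-\frac d\beta\Big)+\frac\pi{c_0}\cdot\frac{\theta\delta}2\,\omega_m-o(1).
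\]
Since $c\leq(\beta-d)/\xi$, the first term is at least $\pi\xi/\beta=\pi(1-\zeta)\alpha\geq(1-\beta-\zeta)\alpha$. With $\pi\geq1/2$ and \eqref{eq: c0}, it follows that
\[
\omega_m\leq\frac{4v_0^{-1/\kappa}}{\theta\delta}(\beta+\zeta)+o(1).
\]
Finally, $\omega_m$ does not depend on $\zeta$, which may be taken arbitrarily small. Summing over the $l$ cells proves the theorem with $C=4lv_0^{-1/\kappa}/(\theta\delta)$.
\end{proof}

\end{document}
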